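# Sharp Last-Iterate Rates for Distributed Computation of a Common Fixed Point of Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the residual of the distributed inexact Krasnosel'skiĭ–Mann (D-IKM) iteration decays in real Hilbert spaces. Li and Feng proved the rate $O(1/\sqrt k)$ along a subsequence and asked whether it holds along the whole sequence. It does not, and the correct answer depends on the network. Over time-varying row-stochastic networks, the residuals are square summable, and nothing more is true: one fixed two-agent linear system dominates every square-summable sequence as its initial point varies. Over time-varying doubly stochastic networks with a shared relaxation parameter, the whole sequence converges at a rate $(\log k)^{-q}$. The best exponent is $q=\log_2(1/\sigma)+O(1)$ for relaxation $1/2$ and small mixing factor $\sigma$. Over fixed or periodic networks, the sharp rate is $o(k^{-1/4})$. In addition, running averages attain $O(1/\sqrt k)$ in the doubly stochastic case, and bounded power regularity gives linear convergence without a small-stepsize condition.

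## I. Introduction

Convex feasibility problems, linear equations and many splitting methods can be posed as fixed point problems for nonexpansive operators [2]. When the operators belong to different agents, a common fixed point has to be found by local communication. Algorithms for this task were given for paracontractions in [3] and for strongly quasi-nonexpansive maps in [4].

Li and Feng [1] treated general nonexpansive operators by the D-IKM iteration. Their main theorem gives weak convergence over time-varying digraphs, together with residuals of order $1/\sqrt{k_l}$ along an unspecified subsequence $\{k_l\}$. Under regularity and a small-stepsize condition, they also obtained a polynomial rate. They left open whether the first rate holds at every iteration and whether the second can be made linear [1, Remarks 1 and 2].

For one operator, the Krasnosel'skiĭ–Mann (KM) residual is nonincreasing and is $O(1/\sqrt k)$ [5], indeed $o(1/\sqrt k)$ [6]. Later distributed work has addressed fixed points of an average of operators with diminishing stepsizes [7], or has obtained rates for other algorithms, based on tracking [8] or acceleration [9]. Last-iterate bounds for stochastic KM iterations were recently proved in [10], [11]. They rely on unbiased noise and control the residual of the mean operator, so they do not apply to deterministic switching or to individual residuals. To my knowledge, the whole-sequence behavior of the D-IKM residual has not been determined.

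The results of this paper are the following.

1. Under the assumptions of [1], a nonnegative sequence is dominated by the residuals of some run if and only if it is square summable. In particular, no whole-sequence rate exists.
2. Doubly stochastic weights and a shared relaxation parameter yield a whole-sequence rate, which is a negative power of $\log k$. A lower bound of the same form is proved.
3. Periodic parameters yield the sharp rate $o(k^{-1/4})$. Thus the first question of [1] has a negative answer even on a fixed complete graph.
4. Running averages recover $O(1/\sqrt k)$ in the setting of item 2, and the second question of [1] has a positive answer.

Section II fixes the setting. Sections III and IV state the results, Section V proves them, and Section VI concludes.

## II. Preliminaries and Problem Statement

*Notations:* $\mathcal H$ is a real Hilbert space, $Id$ is the identity, $[N]=\{1,\dots,N\}$ and $\mathbb N=\{0,1,\dots\}$. Intervals of times consist of integers. For a scalar sequence $f$ and an interval $W$, write $\|f\|_W=(\sum_{k\in W}f_k^2)^{1/2}$. The space $\mathcal H^N$ carries the inner product $\frac1N\sum_i\langle x_i,y_i\rangle$, and $z\in\mathcal H$ is identified with $(z,\dots,z)$.

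Agent $i\in[N]$ holds a nonexpansive operator $F_i:\mathcal H\to\mathcal H$, and $X^*=\bigcap_i Fix(F_i)$ is nonempty. Put $G_i=Id-F_i$. This map is 2-Lipschitz, and nonexpansiveness of $F_i$ is equivalent to
$$2\langle G_ix-G_iy,x-y\rangle\ge\|G_ix-G_iy\|^2. \tag{1}$$
The D-IKM iteration of [1] is
$$\hat x_{i,k}=\sum_{j=1}^N a_{ij,k}x_{j,k},\qquad x_{i,k+1}=\hat x_{i,k}+\alpha_{i,k}\big(F_i\hat x_{i,k}+\epsilon_{i,k}-\hat x_{i,k}\big). \tag{2}$$
A run is called *exact* if all errors $\epsilon_{i,k}$ vanish. The standing hypotheses are those of [1, Theorem 1].

**Assumption 1.**

1. Each $A_k=(a_{ij,k})$ is row-stochastic with positive diagonal, and its positive entries exceed a constant $\underline a>0$.
2. The union of the graphs of any $Q$ consecutive matrices is strongly connected.
3. $\alpha_{i,k}\in[\alpha,1-\alpha]$ for some $\alpha\in(0,1/2]$, and $\varepsilon_k:=\max_i\|\epsilon_{i,k}\|$ is summable.

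Let $\mathbf x_k=(x_{i,k})_{i\in[N]}$. Two measures of accuracy are used:
$$r_k=\max_i\|G_ix_{i,k}\|,\qquad \mathcal R(\mathbf x)=\max_{i,j}\big(\|G_jx_i\|+\|x_i-x_j\|\big).$$
Lower bounds are proved for $r_k$, the measure used in [1]. Upper bounds are proved for the larger quantity $\mathcal R_k:=\mathcal R(\mathbf x_k)$. Also set
$$d_k=\min_{x^*\in X^*}\max_i\|x_{i,k}-x^*\|,\qquad D=d_0+\sum_{k\ge0}\varepsilon_k,\qquad E_k=4\sum_{l=\lfloor k/2\rfloor}^{k-1}\varepsilon_l .$$
Unless stated otherwise, $C$ denotes a constant that depends only on $N,Q,\underline a,\alpha$ and may change from line to line.

**Lemma 1** ([12], [13]; see [1, Lemma 1]). Let $A^{s:k}=A_{s-1}\cdots A_k$, with $A^{k:k}$ the identity. Under Assumption 1 there are stochastic vectors $\pi_k$ such that
$$|a^{s:k}_{ij}-\pi_{j,k}|\le\varpi\xi^{s-k},\qquad \pi_{j,k}\ge\underline\pi,\qquad \pi_k^\top=\pi_{k+1}^\top A_k .$$
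The constants $\varpi,\underline\pi>0$ and $\xi\in(0,1)$ depend only on $N,Q,\underline a$.

## III. The D-IKM Iteration over Row-Stochastic Networks

The first result describes exactly which residual bounds follow from Assumption 1.

**Theorem 1.**

1. Under Assumption 1,
$$\sum_{k\ge0}\mathcal R_k^2\le CD^2. \tag{3}$$
2. There exist a separable space $\mathcal H$, two linear nonexpansive operators $F_1,F_2$, an absolute constant $C_0$, and a sequence
$$A_k\in\left\{\frac14\begin{pmatrix}3&1\\3&1\end{pmatrix},\ \frac14\begin{pmatrix}1&3\\1&3\end{pmatrix}\right\}$$
with the following property. For every nonnegative $\rho\in\ell^2(\mathbb N)$, there is a common initial point of norm at most $C_0\|\rho\|_{\ell^2}$ whose exact run with $\alpha_{i,k}\equiv1/2$ satisfies
$$\|F_ix_{i,k}-x_{i,k}\|\ge\rho_k\qquad\text{for all }k\in\mathbb N,\ i=1,2.$$

*Proof.* See Section V-A.

**Remark 1.** Part 1 refines the summability argument in [1]. By Kronecker's lemma it gives $\frac1K\sum_{k\le K}k\mathcal R_k^2\to0$. Hence $\mathcal R_k=o(1/\sqrt k)$ along a set of density one, which strengthens the subsequence statement of [1, Theorem 1].

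The main content is the converse. Given any positive $\phi_k\to0$, choose increasing $k_l$ with $\phi_{k_l}\le4^{-l}$, and let $\rho_{k_l}=2^{-l}$ and $\rho_k=0$ elsewhere. Then $\limsup_k r_k/\phi_k=\infty$. So no rate holds along the whole sequence, or along any subsequence chosen independently of the initial point.

**Remark 2.** Part 2 also holds for the fixed matrix $A_k=\frac12\mathbf 1\mathbf 1^\top$ if the relaxation parameters $\alpha_{i,k}$ are allowed to switch between $1/4$ and $3/4$.

Following [1], the family $\{F_i\}$ is *boundedly power regular* if on each bounded set there is a $\kappa$ such that
$$\operatorname{dist}(y,X^*)\le\kappa\sum_i\|G_iy\|. \tag{4}$$

**Theorem 2.** Let Assumption 1 hold, let $x^*$ attain $d_0$, and suppose (4) holds on the ball with center $x^*$ and radius $D$. Then all $x_{i,k}$ converge strongly to one point $x^\infty\in X^*$. For exact runs,
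$$\|x_{i,k}-x^\infty\|\le4d_0\,2^{-k/L},\qquad L=\lceil C(1+\kappa)^2\rceil .$$

*Proof.* See Section V-A.

**Remark 3.** Theorem 2 replaces the rate $O(k^{-\ln(1/\xi)})$ in [1, Theorems 2 and 3] by a linear one, and removes the stepsize restriction there. It is a short consequence of (3), in the spirit of known results for centralized iterations [14] and for projections over networks [15].

## IV. The D-IKM Iteration over Doubly Stochastic and Periodic Networks

By Theorem 1 and Remark 2, neither half of the next assumption alone yields a whole-sequence rate. Together they do.

**Assumption 2.** Every $A_k$ is doubly stochastic, and $\alpha_{i,k}=\alpha_k$ for all $i$.

The dependence on the speed of mixing is measured under the condition
$$\alpha_k\equiv\tfrac12,\qquad \big\|A_k-\tfrac1N\mathbf 1\mathbf 1^\top\big\|_2\le\sigma\quad\text{for all }k. \tag{5}$$

**Theorem 3.**

1. Under Assumptions 1 and 2, there is $q>0$, depending only on $N,Q,\underline a,\alpha$, such that
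$$\mathcal R_k\le CD(\log_2k)^{-q}+E_k\qquad\text{for all }k\ge2. \tag{6}$$
2. If in addition (5) holds with $0<\sigma<1/12$, then (6) holds with $q=\log_2\frac1{12\sigma}$, and with $C$ also depending on $\sigma$.
3. Let $0<\sigma\le1/2$ and $\bar q=\log_2\frac{12}\sigma$. Consider exact two-agent runs with linear operators and symmetric weights, satisfying Assumptions 1 and 2, condition (5), and $d_0\le1$. For every $K\ge2^{17}$, some such run has
$$r_K\ge c\,\sigma(\log_2K)^{-\bar q},$$
where $c>0$ is absolute. Moreover, a single such run has $\limsup_k r_k(\log_2k)^{\bar q}=\infty$.

*Proof.* See Section V-B.

**Remark 4.** For $\sigma<1/12$, the best exponent under (5) therefore lies within $\log_212$ of $\log_2(1/\sigma)$. Arbitrarily small time-varying perturbations of exact averaging rule out every polynomial rate.

Averaging the iterates locally removes this loss and needs no extra communication.

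**Theorem 4.** Under Assumptions 1 and 2, the averages $\tilde{\mathbf x}_K=\sum_{k<K}\alpha_k\mathbf x_k\big/\sum_{k<K}\alpha_k$ satisfy $\mathcal R(\tilde{\mathbf x}_K)\le CD/\sqrt K$ for all $K\ge1$.

*Proof.* See Section V-B.

The last result does not require Assumption 2.

**Theorem 5.**

1. Let Assumption 1 hold, and let $A_k$ and $\alpha_{i,k}$ have a common period $P$. Then $\mathcal R_k\le CDk^{-1/4}+E_k$ for $k\ge1$, where $C$ also depends on $P$. Exact runs satisfy $\mathcal R_k=o(k^{-1/4})$.
2. Let $N=2$, $A_k\equiv\frac12\mathbf 1\mathbf 1^\top$ and $\alpha_{i,k}\equiv1/2$. There are linear nonexpansive $F_1,F_2$ such that, for every positive $\phi_k\to0$, some exact run has $\limsup_k k^{1/4}r_k/\phi_k=\infty$.

*Proof.* See Section V-B.

## V. Convergence Analysis: Proofs of Theorems 1–5

Let $\mathbf G\mathbf x=(G_ix_i)_i$, $\bar G=\frac1N\sum_iG_i$ and $\bar x_k=\frac1N\sum_ix_{i,k}$. Define
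$$g_k=\|\mathbf G\hat{\mathbf x}_k\|,\qquad c_k=\|\mathbf x_k-\bar x_k\|,\qquad h_k=\|\hat{\mathbf x}_k-\bar x_k\|.$$
Each $\hat x_{j,k}$ is a convex combination of the $x_{i,k}$, so
$$\mathcal R_k\le C(g_k+c_k). \tag{7}$$

### A. Proofs of Theorems 1 and 2

An exact step of (2) is nonexpansive for the norm $\max_i\|x_i\|$ and fixes each point of $X^*$. Hence, if $x^*$ attains $d_0$, all iterates lie within distance $D$ of $x^*$.

**Lemma 2.** Let Assumption 1 hold and put $U_k=\sum_i\pi_{i,k}\|x_{i,k}-x^*\|^2$. For $k\ge t$ and every interval $W$ starting at $t$,
$$c_k\le C\Big(\xi^{k-t}c_t+\sum_{l=t}^{k-1}\xi^{k-l}(g_l+\varepsilon_l)\Big), \tag{8}$$
$$\|c\|_W\le C\big(c_t+\|g\|_W+\|\varepsilon\|_W\big), \tag{9}$$
$$U_{k+1}\le U_k-\underline\pi\alpha(1-\alpha)g_k^2+2D\varepsilon_k. \tag{10}$$
Consequently,
$$\sum_{k\ge0}(g_k^2+c_k^2)\le CD^2. \tag{11}$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\mathbf 1^\perp$. Then $\Pi A^{k:t}=\Pi(A^{k:t}-\mathbf 1\pi_t^\top)\Pi$, which has norm at most $N\varpi\xi^{k-t}$. Since $\|\mathbf x_{l+1}-A_l\mathbf x_l\|\le g_l+\varepsilon_l$, unrolling (2) gives (8). Young's convolution inequality gives (9).

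By (1) and $\|a+b\|^2\le\|a\|^2+2\langle a+b,b\rangle$,
$$\|x_{i,k+1}-x^*\|^2\le\|\hat x_{i,k}-x^*\|^2-\alpha(1-\alpha)\|G_i\hat x_{i,k}\|^2+2D\varepsilon_k .$$
Multiply by $\pi_{i,k+1}$, sum over $i$, and use convexity and Lemma 1 to obtain (10). Summing (10) and applying (9) proves (11). ∎

The lower bound needs one switching sequence that serves all target times. It is built by assigning a frequency to each dyadic interval. For $I=[n2^j,(n+1)2^j)$, said to have level $j\in\mathbb N$, put
$$\nu_I=2^{-2j/3}\Big(1+\frac{n\bmod3}{6}\Big),\qquad w_j=\frac1{8(j+1)^2}.$$
Let $5I=[(n-2)2^j,(n+3)2^j)\cap\mathbb N$. In the next two lemmas, $\mathrm i$ is the imaginary unit and all implied constants are absolute.

**Lemma 3.** There is a sequence $\lambda_k\in\{-\frac12,\frac12\}$ such that, for each dyadic $I$ of level $j$ and each interval $J\subset5I$,
$$\sum_{k\in J}\lambda_ke^{\mathrm i\nu_Ik}=\frac{w_j}2|J\cap I|+O(2^{7j/9}). \tag{12}$$

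*Proof.* The sum of $e^{\mathrm i\theta k}$ over any interval has modulus at most $\pi/|\theta|$ when $0<|\theta|\le\pi$. Thus the mean $\mu_I$ of $\cos(\nu_Ik)$ over $I$ satisfies $|\mu_I|\le\pi|I|^{-1/3}$.

Define $\varphi_j(k)=\cos(\nu_Ik)-\mu_I$, where $I$ is the interval of level $j$ containing $k$. Set $\tilde\lambda_k=\sum_jw_j\varphi_j(k)$, so that $|\tilde\lambda_k|\le2\sum_jw_j<1/2$. The values $\lambda_k=\pm\frac12$ can then be chosen successively so that $|\sum_{l\le k}(\lambda_l-\tilde\lambda_l)|\le1/2$ for all $k$.

Fix $I$ and $J$, and let $L=2^j$. By summation by parts, replacing $\lambda$ with $\tilde\lambda$ changes the sum in (12) by $O(1+\nu_I|J|)=O(L^{1/3})$. It remains to estimate $S_{j'}=\sum_{k\in J}\varphi_{j'}(k)e^{\mathrm i\nu_Ik}$. Put $L'=2^{j'}$.

All frequencies are at most $4/3$, and distinct frequencies differ by a factor of at least $8/7$. A dyadic interval $I'\ne I$ that meets $5I$ has $\nu_{I'}\neq\nu_I$, so
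$$\tfrac18\max(\nu_I,\nu_{I'})\le|\nu_I\pm\nu_{I'}|\le\pi .$$
If $I'$ has level $j'$, the contribution of $J\cap I'$ to $S_{j'}$, including the term $\mu_{I'}$, is therefore $O(\min(L,L')^{2/3})$. The contribution of $J\cap I$ to $S_j$ is $|J\cap I|/2+O(L^{2/3})$.

For $j'\ge j$, at most five intervals of level $j'$ meet $J$, so the total error is $O(L^{2/3})$.

For $j'<j$, at most $5L/L'$ of them meet $J$, so $S_{j'}=O(LL'^{-1/3})$. Also, $\varphi_{j'}$ sums to zero on each interval of level $j'$, so its sum over any interval is $O(L'^{2/3})$. Summation by parts gives the second bound $S_{j'}=O(L'^{2/3}L^{1/3})$. The geometric mean of these two bounds, with weights $2/3$ and $1/3$, is $O(L^{7/9})$.

Summing over $j'$ with the weights $w_{j'}$ proves (12). ∎

The next lemma uses resonance with $\lambda$ to move a state, almost without loss, from slowly rotating coordinates to quickly rotating ones. The averaging technique is the rotating wave approximation of quantum control; see, e.g., [16].

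**Lemma 4.** There is an absolute integer $j_0$ with the following property. For each $K\ge2^{j_0}$, there are unitary matrices $F_1,F_2$ of order $O(\log K)$ and a unit vector $y_0$ such that the recursion
$$y_{k+1}=T_ky_k,\qquad T_k=\tfrac12Id+\tfrac{1+\lambda_k}4F_1+\tfrac{1-\lambda_k}4F_2, \tag{13}$$
satisfies $\|G_i(y_K-\beta G_iy_K)\|\ge2^{-2j_0/3}$ for $i=1,2$ and all $\beta\in[0,1]$.

*Proof.* The integer $j_0$ is fixed at the end, and no implied constant depends on it.

*Step 1: the operators.* Every positive integer has a base-2 expansion with all digits in $\{1,2\}$. Apply this to $\lfloor K/2^{j_0}\rfloor$, and lay out intervals of the corresponding lengths from time $0$, longest first. This partitions $[0,K)$ into dyadic intervals $I_1,\dots,I_n$ and a possibly empty remainder $I_{n+1}$ shorter than $2^{j_0}$. The levels $j_1\ge\dots\ge j_n=j_0$ drop by at most one at each step, and each occurs at most twice.

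For $1\le s\le n$, put $L_s=|I_s|$, $\nu_s=\nu_{I_s}$, and
$$\Omega_s=\nu_1+\dots+\nu_s=O(L_s^{-2/3}),\qquad \gamma_s=\frac{\pi}{w_{j_s}L_s}=O(L_s^{-17/18}).$$
Let $\Omega_0=0$. On $\mathbb C^{n+1}$, with orthonormal basis $f_0,\dots,f_n$, define
$$H_0f_s=\Omega_sf_s,\qquad H_1=\sum_{s=1}^n\gamma_s(f_sf_{s-1}^*+f_{s-1}f_s^*),\qquad F_{1,2}=e^{-2\mathrm i(H_0\pm H_1)}.$$
Take $y_0=f_0$. The vectors $e^{\mathrm ikH_0}y_k$ evolve under the contractions $\tilde T_k=e^{\mathrm i(k+1)H_0}T_ke^{-\mathrm ikH_0}$. Set
$$V_k=\lambda_ke^{\mathrm ikH_0}H_1e^{-\mathrm ikH_0}=\lambda_k\sum_s\gamma_s\big(e^{\mathrm i\nu_sk}f_sf_{s-1}^*+e^{-\mathrm i\nu_sk}f_{s-1}f_s^*\big).$$

*Step 2: one interval.* Fix $s\in[n+1]$, write $I_s=[t,t')$, and let $L=L_{\min(s,n)}$. Let $z$ be supported on the indices $s-2,\dots,s+1$. The matrices $H_0,H_1$ are tridiagonal and neighboring lengths are comparable, so
$$\|H_aH_bz\|=O(L^{-4/3})\|z\|\quad(a,b\in\{0,1\}),\qquad \|V_kz\|=O(L^{-17/18})\|z\|.$$
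For Hermitian $H$ one has $\|(e^{\mathrm iH}-Id-\mathrm iH)z\|\le\frac12\|H^2z\|$. Hence $T_kz=z-\mathrm i(H_0+\lambda_kH_1)z+O(L^{-4/3})\|z\|$. Diagonal matrices preserve supports, so
$$\tilde T_kz=z-\mathrm iV_kz+O(L^{-4/3})\|z\|. \tag{14}$$

Let $\bar V=\frac\pi{2L}(f_sf_{s-1}^*+f_{s-1}f_s^*)$ if $s\le n$, and $\bar V=0$ if $s=n+1$. For $t\le k\le t'$, put
$$\psi_k=e^{-\mathrm i(k-t)\bar V}f_{s-1},\qquad X_k=\sum_{l=t}^{k-1}(V_l-\bar V),\qquad z_k=\psi_k-\mathrm iX_k\psi_k .$$
We have $I_s\subset5I_{s'}$ for each $s'\in\{s-1,s,s+1\}\cap[n]$. Applying (12) to these intervals shows that, for $\psi$ supported on $\{s-1,s\}$,
$$\|X_k\psi\|=O(L^{-17/18+7/9})\|\psi\|=O(L^{-1/6})\|\psi\|.$$
Since $\psi_{k+1}-\psi_k=-\mathrm i\bar V\psi_k+O(L^{-2})$, it follows that
$$z_{k+1}-z_k=(\psi_{k+1}-\psi_k)-\mathrm i(V_k-\bar V)\psi_k-\mathrm iX_{k+1}(\psi_{k+1}-\psi_k)=-\mathrm iV_k\psi_k+O(L^{-7/6}).$$
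On the other hand, (14) gives
$$\tilde T_kz_k-z_k=-\mathrm iV_k\psi_k+O(L^{-17/18-1/6}).$$
Thus $z_{k+1}-\tilde T_kz_k=O(L^{-10/9})$. There are at most $L$ steps and each $\tilde T_k$ is a contraction, so
$$\tilde T_{t'-1}\cdots\tilde T_tf_{s-1}=\psi_{t'}+O(L^{-1/9}).$$
Here $\psi_{t'}=-\mathrm if_s$ if $s\le n$, and $\psi_{t'}=f_n$ if $s=n+1$.

*Step 3: the residual.* Now let $L=2^{j_0}$. The errors of Step 2 sum to $O(L^{-1/9})$, so $y_K=\zeta f_n+O(L^{-1/9})$ with $|\zeta|=1$. Since $G_if_n=O(L^{-2/3})$, the same expansion holds for $x=y_K-\beta G_iy_K$. Moreover $G_i^*f_n=-2\mathrm i\Omega_nf_n+O(L^{-17/18})$. Therefore
$$\|G_ix\|\ge|\langle x,G_i^*f_n\rangle|\ge2\Omega_n\big(1-O(L^{-1/9})\big)-O(L^{-17/18}).$$
As $\Omega_n\ge L^{-2/3}$, the right side is at least $L^{-2/3}$ once $j_0$ is a sufficiently large absolute constant. ∎

*Proof of Theorem 1.* Part 1 follows from (7) and (11).

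For part 2, let both rows of $A_{k+1}$ be $(\frac{1+\lambda_k}2,\frac{1-\lambda_k}2)$, and let $A_0$ be either admissible matrix. From a common initial point $y_0$, the vector $y_k=\hat x_{1,k}=\hat x_{2,k}$ obeys (13), and $x_{i,k+1}=y_k-\frac12G_iy_k$.

For each $k>2^{j_0}$, take the system of Lemma 4 with $K=k-1$, regarded as a real system. For each $k\le2^{j_0}$, take the space $\mathbb R$, with $F_1=F_2=0$ and initial point $1$. In both cases, system $k$ has a unit initial vector $y^{(k)}$, and both of its residuals at time $k$ are at least an absolute constant $1/C_0$.

Let $\mathcal H,F_1,F_2$ be the orthogonal direct sums over $k$, and start from $\bigoplus_kC_0\rho_ky^{(k)}$. The $k$-th summand alone contributes at least $\rho_k$ to each residual at time $k$.

For Remark 2, take $A_k=\frac12\mathbf 1\mathbf 1^\top$, $\alpha_{1,k}=\frac{1+\lambda_k}2$ and $\alpha_{2,k}=\frac{1-\lambda_k}2$. This again gives (13), and Lemma 4 applies with $\beta=\alpha_{i,K}$. ∎

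*Proof of Theorem 2.* Consider the exact run started from $\mathbf x_t$ at time $t$. It stays in the given ball, so along it (4) yields $d_k\le(1+N\kappa)\mathcal R_k$. Also, $d_k$ is nonincreasing along it. By (3),
$$Ld_{t+L}^2\le\sum_{k\ge t}d_k^2\le C(1+\kappa)^2d_t^2 .$$
Hence $d_{t+L}\le d_t/2$ for an $L$ of the stated form.

The original run therefore satisfies $d_{t+L}\le d_t/2+\sum_{l=t}^{t+L-1}\varepsilon_l$ for all $t$, and so $d_k\to0$. For $k'\ge k$,
$$\|x_{i,k}-x_{j,k'}\|\le2d_k+\sum_{l\ge k}\varepsilon_l .$$
This gives a common strong limit in the closed set $X^*$. For exact runs it also gives $\|x_{i,k}-x^\infty\|\le2d_k\le4d_02^{-k/L}$. ∎

### B. Proofs of Theorems 3–5

The upper bounds in Theorems 3 and 5 need only be proved for exact runs. Indeed, restart an exact run from $\mathbf x_{\lfloor k/2\rfloor}$, where $d_{\lfloor k/2\rfloor}\le D$. At time $k$, it differs from $\mathbf x_k$ by at most $E_k/4$ in the maximum norm, and $\mathcal R$ is 4-Lipschitz in that norm. Bounded values of $k$ are covered by (3).

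Under Assumption 2, the mean of $\hat{\mathbf x}_k$ is $\bar x_k$, and $h_k\le c_k$. The next lemma compares the run with a restarted centralized KM trajectory, a device used for stochastic iterations in [10], [11].

**Lemma 5.** Consider an exact run under Assumptions 1 and 2. Let $W$ be an interval of $n^2$ times starting at $s$, and define $z_s=\bar x_s$ and $z_{k+1}=z_k-\alpha_k\bar Gz_k$. Put
$$\Delta_k=\|\mathbf G\hat{\mathbf x}_k-\mathbf Gz_k\|,\qquad S=\|g\|_W+\tfrac2\alpha\|h\|_W.$$
Then
$$\|\Delta\|_W\le\tfrac2\alpha\|h\|_W,\qquad \|\bar x_k-z_k\|^2\le\tfrac4\alpha\|h\|_W^2\quad(k\in W). \tag{15}$$
For each of the last $n$ times $k$ of $W$,
$$\|\bar Gz_k\|\le\sqrt2\,S/n,\qquad \|\mathbf Gz_k\|\le4S/\sqrt n. \tag{16}$$

*Proof.* By (1), $2\langle\mathbf G\hat{\mathbf x}_k-\mathbf Gz_k,\bar x_k-z_k\rangle\ge\Delta_k^2-2\Delta_kh_k$. Averaging (2) over the agents therefore gives
$$\|\bar x_{k+1}-z_{k+1}\|^2\le\|\bar x_k-z_k\|^2-\alpha(1-\alpha)\Delta_k^2+2(1-\alpha)\Delta_kh_k .$$
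Summation and the Cauchy–Schwarz inequality prove (15). In particular, $\sum_{k\in W}\|\mathbf Gz_k\|^2\le S^2$.

The operator $\bar F=Id-\bar G$ is nonexpansive, so
$$\|\bar Gz_{k+1}\|\le\|z_{k+1}-\bar Fz_k\|+\|z_{k+1}-z_k\|=\|\bar Gz_k\|.$$
Since $\|\bar Gz_k\|\le\|\mathbf Gz_k\|$ and $n^2-n+1\ge n^2/2$, the first bound in (16) follows.

Among the last $n$ times there is an $l$ with $\|\mathbf Gz_l\|\le S/\sqrt n$. For any $k$ among these times, $\|z_k-z_l\|\le\sqrt2S$. Hence, by (1),
$$\|\mathbf Gz_k-\mathbf Gz_l\|^2\le2\langle\bar Gz_k-\bar Gz_l,z_k-z_l\rangle\le8S^2/n .$$
As $1+\sqrt8<4$, this proves the second bound. ∎

**Lemma 6.** Under Assumptions 1 and 2, let $z\in\mathcal H$, $\beta=\|\mathbf Gz\|$ and $M_k=\|\mathbf x_k-z\|^2$. Then
$$M_{k+1}\le M_k-\alpha(1-\alpha)g_k^2-\alpha\beta^2+2\beta(g_k+c_k)-2\alpha_k\langle\bar Gz,\bar x_k-z\rangle+2\sqrt{M_{k+1}}\,\varepsilon_k. \tag{17}$$

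*Proof.* By (1) and the splitting $\hat{\mathbf x}_k-z=(\hat{\mathbf x}_k-\bar x_k)+(\bar x_k-z)$,
$$2\langle\mathbf G\hat{\mathbf x}_k,\hat{\mathbf x}_k-z\rangle\ge(g_k-\beta)^2-2\beta h_k+2\langle\bar Gz,\bar x_k-z\rangle .$$
Insert this in the expansion of $\|\hat{\mathbf x}_k-z-\alpha_k\mathbf G\hat{\mathbf x}_k\|^2$, and use $\|\hat{\mathbf x}_k-z\|^2\le M_k$. The error term is handled as in Lemma 2. ∎

*Proof of Theorem 3, part 1.* The argument is a version, in time, of Widman's hole-filling technique [17]. Fix $K\ge2$ and put
$$\Phi(m)=\sum_{k=K-m+1}^K(g_k^2+c_k^2).$$
Suppose $2m^2\le K+1$. Let $t=K-m$ and $\eta^2=\Phi(2m^2)-\Phi(m)$, with $\eta\ge0$. Apply Lemma 5 with $n=m$ and $W=[t-m^2+1,t]$, and take $z=z_t$. Since $\|g\|_W^2+\|c\|_W^2\le\eta^2$,
$$M_t=c_t^2+\|\bar x_t-z\|^2\le C\eta^2,\qquad \beta\le C\eta/\sqrt m,\qquad \|\bar Gz\|\le C\eta/m .$$

Let $Y^2=\max_{t\le k\le K}M_k+\Phi(m+1)$. Summing (17) from $t$ bounds both $\max_{t\le k\le K}M_k$ and $\sum_{k=t}^Kg_k^2$. Then (9) bounds $\sum_{k=t}^Kc_k^2$. Together these give
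$$Y^2\le C\big(M_t+\sqrt m\,\beta Y+m\|\bar Gz\|Y\big)\le C(\eta^2+\eta Y).$$
Thus $\Phi(m)\le Y^2\le C_1\eta^2$, with $C_1$ depending only on $N,Q,\underline a,\alpha$. Equivalently,
$$\Phi(m)\le\theta\,\Phi(2m^2),\qquad \theta=\frac{C_1}{1+C_1}<1 .$$
Iterate along $m_j=2^{2^j-1}$, which satisfies $m_0=1$ and $m_{j+1}=2m_j^2$, up to $j=\lfloor\log_2\log_2K\rfloor$. By (7) and (11), $\mathcal R_K^2\le C\theta^jd_0^2$. This is (6) with $q=\frac12\log_2(1/\theta)$. ∎

*Proof of Theorem 3, part 2.* Here we may take $\alpha=1/2$. Condition (5) gives $h_{k+1}\le\sigma(h_k+g_k)$. Put
$$\Psi(m)=\|g\|_{[K-m+1,K]}+\|h\|_{[K-m+1,K]}.$$
Let $\mu=\lceil\sigma^{-2}\rceil$ and $n=\mu m$, and suppose $n^2\le K$. For $W=[K-n^2+1,K]$ we then have $\|h\|_W\le\sigma\Psi(n^2+1)$. Since $g_k\le\Delta_k+\|\mathbf Gz_k\|$, Lemma 5 yields
$$\Psi(m)\le5\|h\|_W+4\sigma\big(\|g\|_W+4\|h\|_W\big)\le(9+16\sigma)\sigma\,\Psi(n^2+1)\le12\sigma\,\Psi(\mu^2m^2+1).$$
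The sequence $m_0=1$, $m_{j+1}=\mu^2m_j^2+1$ satisfies $2\mu^2m_j\le(2\mu^2)^{2^j}$. The inequality can therefore be iterated $\log_2\log_2K-O_\sigma(1)$ times, and (7) and (11) finish the proof. ∎

*Proof of Theorem 3, part 3.* The construction adapts pulse compression from radar. The weights imprint a code on a long weak pulse, and a matched filter turns it into a short strong one. Each stage takes roughly the square root of the pulse length and keeps a fraction of order $\sigma$ of its norm.

The codes are the Rudin–Shapiro signs [18]: for each power of two $m$, there are $s_0,\dots,s_{m-1}\in\{\pm1\}$ with $|\sum_ls_l\zeta^l|\le\sqrt{2m}$ whenever $|\zeta|=1$.

*Step 1: the weights.* Let $\ell_j=2^j+j+11$. Let $L$ be the largest power of two not exceeding $K/16$, and let $n$ be least with $2^{\ell_n}\ge L$. Then $1\le n\le1+\log_2\log_2K$. Set $L_j=2^{\ell_j}$ for $0\le j<n$, and $L_n=L$. For $1\le j\le n$, the number $m_j=L_j/(2L_{j-1})\ge1$ is a power of two, and
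$$L_j/L_{j-1}^2\le2^{-j-9}. \tag{18}$$
Let $s_{j,l}$, $0\le l<m_j$, be Rudin–Shapiro signs.

Put $t_j=K-8(L_j-L_0)$, $W_j=[t_j,t_j+L_j)$ for $j\ge1$, and $W_0=\{K\}$. The windows $W_n,\dots,W_0$ are disjoint, occur in this order, and lie in $[K/2,K]$. For $j\ge1$, divide $W_j$ into consecutive cells of length $2L_{j-1}$, numbered $l=0,\dots,m_j-1$.

Call a time *active* if it has the parity of $K$. Let $\lambda_k=\sigma s_{j,l}$ at active times in cell $l$ of $W_j$, and $\lambda_k=0$ at all other times. Use
$$A_k=\frac12\begin{pmatrix}1+\lambda_k&1-\lambda_k\\1-\lambda_k&1+\lambda_k\end{pmatrix},\qquad\alpha_k=\frac12.$$
These satisfy Assumptions 1 and 2 and condition (5).

*Step 2: the operators.* Let $B$ be the backward shift on $\ell^2(\{1,2,\dots\})$. Define integer delays and linear functionals by
$$p_{j,l}=4(L_j-L_{j-1})-(l+\tfrac14)L_{j-1}\in[L_j,4L_j],\qquad \Gamma_ju=\frac1{2\sqrt{m_j}}\sum_ls_{j,l}\,u(p_{j,l}).$$
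For fixed $j$, the delays form an arithmetic progression. Parseval's identity and the Rudin–Shapiro bound thus give $\sum_{t\ge0}|\Gamma_jB^tu|^2\le\frac12\|u\|^2$. Hence
$$\|u\|_j^2=\|u\|^2-\sum_{t\ge1}|\Gamma_jB^tu|^2$$
defines an equivalent Hilbert norm. Its square is a storage function in the sense of [19]: writing $(v,u)=(v,u(1),u(2),\dots)$, we have
$$\|(v,u)\|_j^2+|\Gamma_ju|^2=v^2+\|u\|_j^2. \tag{19}$$

Let $\mathcal H$ be the orthogonal sum with coordinates $(b,u_1,\dots,u_n,v_0,\dots,v_n,w)$. Here $b\in\ell^2$ has the usual norm, $u_j\in\ell^2$ has the norm $\|\cdot\|_j$, and $v_j,w\in\mathbb R$. Define the linear map $F$ by
$$b'=Bb,\qquad v_n'=b(1),\qquad u_j'=(v_j,u_j),\quad v_{j-1}'=\Gamma_ju_j\ \ (1\le j\le n),\qquad w'=v_0 .$$
By (19), $\|Fx\|^2=\|x\|^2-w^2$. Let $\Sigma$ be the isometry that changes the sign of every $v_j$, and take $F_1=F$ and $F_2=\Sigma F\Sigma$.

Start both agents at the unit vector with $b(p)=K^{-1/2}$ for $p\le K$ and all other entries zero. By induction,
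$$x_{2,k}=\Sigma x_{1,k},\qquad x_{1,k+1}=\tfrac12(Id+F)\Lambda_kx_{1,k}, \tag{20}$$
where $\Lambda_k$ multiplies each $v_j$ by $\lambda_k$ and fixes the other coordinates.

*Step 3: the trajectory.* Write $u_{j,k},v_{j,k},w_k$ for the coordinates of $x_{1,k}$. Put $o_j(k)=\lambda_kv_{j,k}$, with $o_j(k)=0$ for $k<0$. Let $\tau_p$ be the time of the $p$-th head in a sequence of fair coin tosses. Then
$$\tau_p\ge p,\qquad \mathbb E\tau_p=\operatorname{Var}\tau_p=2p,\qquad \mathbb E(-1)^{\tau_p}=(-1/3)^p .$$
Conditioning on the first toss shows that (20) is solved by $u_{j,k}(p)=\mathbb E\,o_j(k-\tau_p)$. At an active time $1\le k\le K$ we have $\lambda_{k-1}=0$, so
$$v_{n,k}=\frac1{2\sqrt K},\qquad v_{j-1,k}=\frac1{4\sqrt{m_j}}\sum_ls_{j,l}\,\mathbb E\,o_j(k-1-\tau_{p_{j,l}}). \tag{21}$$

Define $a_n=1/(2\sqrt K)$, $a_{j-1}=\sigma\sqrt{m_j}\,a_j/8$, and $\delta_j=\sum_{i=j+1}^n2^{-i-1}\le\frac12$. We prove by downward induction on $j$ that

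- (i) $o_j(k)=0$ for $k<t_j$;
- (ii) $|v_{j,k}/a_j-1|\le\delta_j$ for active $k\in W_j$.

Both statements hold for $j=n$. Assume them for some $j\ge1$. If $k<t_{j-1}$ and $\lambda_k\ne0$, then $k$ is active and $k<t_j+L_j$. Since $p_{j,l}\ge L_j$, (21) and (i) give $v_{j-1,k}=0$. This proves (i) for $j-1$.

Now let $k\in W_{j-1}$ be active, fix $l$, and set
$$p=p_{j,l},\qquad T=k-1-\tau_p,\qquad Z=\frac{s_{j,l}\,o_j(T)}{\sigma a_j},\qquad \chi=\mathbf 1_{\{T\text{ active}\}}.$$
Always $T<t_{j-1}$. By (i), $o_j(T)$ therefore vanishes unless $T$ is an active time of $W_j$. By (ii), $|Z|\le3/2$, and $|Z-\chi|\le\delta_j\chi$ whenever $T$ lies in cell $l$ of $W_j$.

The time
$$k-2p=t_j+(2l+\tfrac12)L_{j-1}+(k-t_{j-1})$$
lies in the middle half of that cell. So $T$ misses the cell only if $|\tau_p-2p|\ge L_{j-1}/2$. By Chebyshev's inequality and (18), this has probability at most $32L_j/L_{j-1}^2\le2^{-j-4}$. Also $|2\mathbb E\chi-1|=3^{-p}\le2^{-j-4}$. Hence
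$$|2\mathbb EZ-1|\le\delta_j(1+3^{-p})+3^{-p}+6\cdot2^{-j-4}\le\delta_j+2^{-j-1}=\delta_{j-1}.$$
By (21), $v_{j-1,k}/a_{j-1}$ is the average of $2\mathbb EZ$ over $l$. This proves (ii) for $j-1$.

*Step 4: the residual.* Statement (i) for $j=0$ gives $w_K=0$. The $w$-coordinate of $Fx_{1,K}-x_{1,K}$ is therefore $v_{0,K}\ge a_0/2$. Moreover,
$$a_{j-1}\sqrt{L_{j-1}}=\frac{\sigma}{8\sqrt2}\,a_j\sqrt{L_j},\qquad L_n\ge K/32,\qquad L_0=2^{12}.$$
With $q'=\log_2(8\sqrt2/\sigma)<\bar q$ and $n\le1+\log_2\log_2K$, we obtain
$$r_K\ge c\,\sigma(\log_2K)^{-q'}. \tag{22}$$

*Step 5: a single run.* Let $K_1=2^{17}$ and $K_{\nu+1}=K_\nu^4$. The corresponding sequences $\lambda$ have disjoint supports, contained in $[K_\nu/2,K_\nu)$. Use their sum to define $A_k$.

In the system built for $K_\nu$, before time $K_\nu/2$, the only nonzero coordinate among the $v_j$ is $v_n$, and $|v_n|\le K_\nu^{-1/2}$. The maps in (20) are contractions. So the additional weights, which act before time $K_{\nu-1}$, change the state at time $K_\nu$ by at most $K_{\nu-1}K_\nu^{-1/2}=K_\nu^{-1/4}$. For large $\nu$, (22) thus still holds with $c/2$ in place of $c$.

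Take the direct sum of these systems, with the $\nu$-th initial point multiplied by $1/(2\nu)$. Then $d_0\le1$, and
$$r_{K_\nu}(\log_2K_\nu)^{\bar q}\ge\frac{c\sigma}{4\nu}(\log_2K_\nu)^{\bar q-q'}\to\infty ,$$
because $\log_2K_\nu=17\cdot4^{\nu-1}$. ∎

*Proof of Theorem 4.* Take $z=\sum_{k<K}\alpha_k\bar x_k/\sum_{k<K}\alpha_k$ in Lemma 6, so that $M_k\le4D^2$. When (17) is summed over $k<K$, the terms containing $\bar Gz$ cancel. By (11),
$$\alpha K\beta^2\le8D^2+C\beta D\sqrt K,$$
and so $\|\mathbf Gz\|=\beta\le CD/\sqrt K$. Also $\|\tilde{\mathbf x}_K-z\|\le(\alpha K)^{-1}\sum_{k<K}c_k\le CD/\sqrt K$. The Lipschitz continuity of $\mathcal R$ completes the proof. ∎

*Proof of Theorem 5.* For part 1, consider an exact run. The vector $\pi_k$ is determined by $\lim_sA^{s:k}$, so $\pi_{k+P}=\pi_k$. Put
$$\omega_k^2=\sum_i\pi_{i,k}\|x_{i,k+P}-x_{i,k}\|^2 .$$
The same map is applied at times $k$ and $k+P$. Nonexpansiveness, convexity and Lemma 1 therefore give $\omega_{k+1}\le\omega_k$.

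Since $\|\mathbf x_{k+1}-\mathbf x_k\|\le C(g_k+c_k)$, (11) gives $\sum_k\omega_k^2\le CP^2d_0^2$. By monotonicity, $\omega_k\le CPd_0/\sqrt{k+1}$ and $\omega_k=o(k^{-1/2})$. By (10) and $\pi_{k+P}=\pi_k$,
$$g_k^2\le C(U_k-U_{k+P})\le Cd_0\,\omega_k .$$
Thus $g_k$ obeys both claimed rates. Inequality (8) with $t=0$ transfers them to $c_k$, and (7) transfers them to $\mathcal R_k$.

For part 2, take $\mathcal H=\ell^2\oplus\mathbb R^2$ and
$$F_1(b,v,w)=(Bb,b(1),v),\qquad F_2(b,v,w)=(Bb,-b(1),-v).$$
Start both agents at $(b,0,0)$. Then (20) holds with $\lambda_k\equiv0$. For $k\ge1$ this gives $w_k=0$ and
$$r_k\ge|v_k|,\qquad v_k=2^{-k}\sum_{p=1}^k\binom{k-1}{p-1}b(p).$$
The functional $b\mapsto v_k$ has norm $2^{-k}\binom{2k-2}{k-1}^{1/2}\ge ck^{-1/4}$. The functionals $b\mapsto k^{1/4}v_k/\phi_k$ are therefore unbounded in norm. By the uniform boundedness principle, they are unbounded at some $b\in\ell^2$. ∎

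## VI. Conclusion

Without regularity, the last iterate of the D-IKM iteration has three distinct worst-case behaviors. Its residual is $o(k^{-1/4})$ under periodic parameters, decays as a power of $\log k$ under doubly stochastic switching with shared relaxation, and is merely square summable under row-stochastic switching. Two agents with linear operators realize each case. Running averages in the doubly stochastic case, and power regularity in general, restore fast convergence. The exact exponent in Theorem 3 remains open, as do the sharp rates in a fixed finite dimension, since the lower bounds here use spaces of growing or infinite dimension.

## References

[1] X. Li and G. Feng, "Distributed algorithms for computing a common fixed point of a group of nonexpansive operators," *IEEE Trans. Autom. Control*, vol. 66, pp. 2130–2145, 2021. Numbering follows arXiv:1902.02481 (February 2019).

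[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[3] D. Fullmer and A. S. Morse, "A distributed algorithm for computing a common fixed point of a finite family of paracontractions," *IEEE Trans. Autom. Control*, vol. 63, pp. 2833–2843, 2018.

[4] J. Liu, D. Fullmer, A. Nedić, T. Başar, and A. S. Morse, "A distributed algorithm for computing a common fixed point of a family of strongly quasi-nonexpansive maps," *Proc. American Control Conf.*, pp. 686–690, 2017.

[5] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.*, vol. 199, pp. 757–772, 2014.

[6] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," arXiv:1406.4834.

[7] X. Li and L. Xie, "Distributed algorithms for computing a fixed point of multi-agent nonexpansive operators," arXiv:1911.03132.

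[8] X. Li, M. Meng, and L. Xie, "DOT and DOP: Linearly convergent algorithms for finding fixed points of multi-agent operators," arXiv:2008.06636.

[9] N. Nguyen-Trung, I. Necoara, and Q. Tran-Dinh, "Distributed fast fixed-point algorithms for composite monotone inclusions over networks," arXiv:2609.14953.

[10] D. Cortild, C. Cartis, and J. Peypouquet, "Stochastic Krasnoselskii–Mann iterations: Convergence without uniformly bounded variance," arXiv:2604.22581.

[11] R. Tamizholi, S. Chandak, and R. Singh, "Optimal last-iterate bounds for nonexpansive stochastic approximation," arXiv:2611.13846.

[12] P. Xie, K. You, R. Tempo, S. Song, and C. Wu, "Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs," *IEEE Trans. Autom. Control*, vol. 63, pp. 4331–4337, 2018.

[13] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, pp. 48–61, 2009.

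[14] H. H. Bauschke, D. Noll, and H. M. Phan, "Linear and strong convergence of algorithms involving averaged nonexpansive operators," *J. Math. Anal. Appl.*, vol. 421, pp. 1–20, 2015.

[15] A. Nedić and J. Liu, "On convergence rate of weighted-averaging dynamics for consensus problems," *IEEE Trans. Autom. Control*, vol. 62, pp. 766–781, 2017.

[16] T. Chambrion, "Periodic excitations of bilinear quantum systems," *Automatica*, vol. 48, pp. 2040–2046, 2012.

[17] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, vol. 5, pp. 299–308, 1971.

[18] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, pp. 855–859, 1959.

[19] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Arch. Rational Mech. Anal.*, vol. 45, pp. 352–393, 1972.
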